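# VARIABLE TIME-STEP CRANK–NICOLSON SCHEME FOR MONOTONE EVOLUTION EQUATIONS OF POWER-LAW TYPE: CONVERGENCE BEYOND ORDER ONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Crank–Nicolson scheme for evolution equations governed by a time-independent monotone operator of power-law type with exponent $p\in(1,\infty)$, $p\ne2$. Examples are the $p$-Laplace and $p$-Stokes systems and the porous medium equation, in any dimension. The initial value has finite energy, and the right-hand side has two square integrable time derivatives in the pivot space. No regularity of the solution is assumed.

On grids graded towards the initial time, the scheme converges with order $(1+\min(p,p/(p-1)))/2>1$, with no restriction on the step size ratios. For nonnegative solutions of the porous medium equation $u_t=\Delta u^m+f$, the order is $2$ if $1<m<2$ and $m/(m-1)$ if $m>2$. The latter order is exact. The proof rests on an endpoint estimate for the time regularity of the solution, whose fractional exponents are shown to be optimal within the class of equations considered.

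**Keywords:** Monotone operator, $p$-Laplacian, porous medium equation, Crank–Nicolson scheme, non-uniform grid, time regularity.

*Mathematics Subject Classification.* 65M15, 65M12, 35K65, 35K92, 47H05.

## 1. Introduction

Time-stepping methods of second order are routinely applied to degenerate diffusion equations, although the solutions have moving fronts and are not smooth. It is natural to ask whether such methods gain anything over the backward Euler method, and if so, how much.

We answer this question for the problem

$$u'+Au=f,\qquad u(0)=u_0, \tag{1.1}$$

posed in a Gelfand triple $V\subseteq H\subseteq V^*$, with an operator of the form

$$\langle Av,z\rangle=\int_\Omega |Gv|^{p-2}Gv\cdot Dz\,dx,\qquad Gv=Dv+\xi_0 . \tag{1.2}$$

Here $D$ is a linear map into $L^p(\Omega)^k$, for instance the gradient or the identity, and $\xi_0$ is a fixed function. On a grid $0\le t_0<t_1<\dots<t_N=T$ with $\tau_n=t_n-t_{n-1}$ and $I_n=[t_{n-1},t_n]$, we consider the $\vartheta$-scheme

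$$\frac{u^n-u^{n-1}}{\tau_n}+Au^{n-1+\vartheta}=\frac1{\tau_n}\int_{I_n}f\,dt,\qquad u^{n-1+\vartheta}=\vartheta u^n+(1-\vartheta)u^{n-1}, \tag{1.3}$$

for $\vartheta\in[1/2,1]$. The Crank–Nicolson scheme is the case $\vartheta=1/2$.

Emmrich [6] proved that (1.3) converges for a large class of monotone operators, without regularity assumptions and without a rate. Related convergence results can be found in [7, 10, 14]. Error estimates of higher order, as in [6, Section 5] and [9], presuppose a smooth solution. The second-order estimate in [6], for example, assumes $f''-u'''\in L^2(0,T;H)$. For the porous medium equation, which is the model application there, this already fails for a travelling wave when $m\ge5/3$.

Under assumptions on the data alone, the backward Euler method for convex gradient flows has order one [13, 15, 16]. For the $p$-Laplacian, the appropriate error quantity is built from

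$$w=|Gu|^{(p-2)/2}Gu,$$

see [1]. The estimates in [2, 4] reach order one in time, corresponding to the classical property $w\in H^1(0,T;L^2)$. For the porous medium equation with $L^1$ data, optimal Sobolev regularity of time order below one is proved in [8]. Interior regularity of homogeneous functions of the gradient is studied in [12]. We are not aware of an error estimate of order greater than one for general solutions of these equations.

In this paper we prove such an estimate. Let $u_0\in V$, let $f$ be of class $H^2$ in time with values in $H$, and put $p^*=p/(p-1)$. On the grid $t_n=T(n/N)^5$, the Crank–Nicolson scheme with $u^0=u_0$ has error $O(N^{-s})$. This holds for $u$ in the discrete $L^\infty(H)$-norm and for $w$ in the discrete $L^2(L^2)$-norm, with the following orders.

| Problem | Order $s$ |
|---|---|
| any operator (1.2) with $p\ne2$ | $(1+\min(p,p^*))/2$ |
| $u_t=\Delta u^m+f$, $u\ge0$, with $m>2$ | $m/(m-1)$ |
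| the same with $1/2<m<2$, $m\ne1$ | $2$ |
| the same with $m=1/2$ or $m=2$ | every $s<2$ |
| the same with $0<m<1/2$ | $1/(1-m)$ |

Theorem 5.1 gives the estimate for an arbitrary grid in terms of a weighted mesh size. Its constant does not depend on the dimension, the domain or the map $D$. In particular, nothing is assumed about the free boundary, which may change its topology.

Behind this estimate is a regularity result (Theorem 4.1). For positive times, $w$ belongs to the Nikolskii space $B^s_{2,\infty}$ with values in $L^2(\Omega)^k$, and to $H^2$ if $s=2$.

The fractional exponents are optimal in the following sense. In the first, second and last rows, the corresponding class of abstract problems contains solutions for which no piecewise polynomial on $N$ time intervals approximates $w$ with error $o(N^{-s})$ (Theorem 6.1). For the porous medium equation with $m>2$, the discrete error itself has exact order $m/(m-1)$ (Theorem 6.2). We do not claim optimality for the $H$-norm of the error alone. Time-dependent operators and the non-monotone perturbations of [6] are not treated.

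The classical $H^1$-estimate for $w$ comes from testing the equation with difference quotients. We compare this identity for a step $R$ with its limit as $R\to0$. The equation shows that the difference is small. Counting level crossings shows that a weighted integral of the difference over all scales $R$ controls the oscillation of $w'$. This second step is a relative, of order greater than two, of the Stroock–Varopoulos inequality [17]. The thresholds $p=3/2$ and $p=3$ also occur in the work of Langer and Maz'ya [11] on fourth-order operators acting on nonnegative functions.

Section 2 describes the setting, and Section 3 contains the inequalities for functions of one variable. Regularity is proved in Section 4, the error estimates in Section 5, and the lower bounds in Section 6.

## 2. Notation and time continuous problem

Let $V$ be a real, reflexive, separable Banach space, densely and continuously embedded in a Hilbert space $(H,(\cdot,\cdot),|\cdot|_H)$. Let $(\Omega,dx)$ be a $\sigma$-finite measure space. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2(\Omega)^k$. For $y\in\mathbb R^k$ and $a>0$, put

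$$y^{[a]}=|y|^{a-1}y,\qquad S(y)=y^{[p-1]},\qquad F(y)=y^{[p/2]} .$$

**Assumption A.** *Let $p\in(1,\infty)\setminus\{2\}$ and $\xi_0\in L^p(\Omega)^k$. The map $D:V\to L^p(\Omega)^k$ is linear, and $|v|_H+\|Dv\|_{L^p}$ is an equivalent norm on $V$. The operator $A$ is given by (1.2). Moreover, $u_0\in V$ and $f\in H^2(0,2T;H)$.*

We solve (1.1) on $(0,2T)$ and approximate the solution up to time $T$. The data are measured by

$$K=\|Gu_0\|_{L^p}^p+\|f\|_{H^2(0,2T;H)}^2 .$$

The functional $\Phi(v)=\frac1p\|Gv\|_{L^p}^p$, extended by $+\infty$, is convex and lower semicontinuous on $H$. Its subdifferential is the part of $A$ in $H$. By [3, Théorème 3.6], problem (1.1) has a unique solution $u\in H^1(0,2T;H)$, and $\Phi(u)$ is absolutely continuous with

$$\frac{d}{dt}\Phi(u)=(Au,u')=(f-u',u'). \tag{2.1}$$

By uniform convexity of $L^p$, the function $u$ is continuous with values in $V$. We set

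$$\xi=Gu,\qquad \sigma=S(\xi),\qquad w=F(\xi),\qquad \alpha=2/p,\qquad\beta=2/p^* .$$

Then $\xi=w^{[\alpha]}$, $\sigma=w^{[\beta]}$ and $\alpha+\beta=2$. From (2.1) we obtain

$$\sup_{0\le t\le 2T}\|w(t)\|^2+\int_0^{2T}|u'|_H^2\,dt\le cK . \tag{2.2}$$

Let $q=\max(p,p^*)>2$. The order $s$ is fixed as follows.

**Assumption B.** *One of the following cases holds.*

- *(a) No sign condition is imposed, and $s=1+\frac1{2(q-1)}=\frac{1+\min(p,p^*)}2$.*
- *(b) We have $k=1$, $w\ge0$ and $q\ge3$. If $q>3$, then $s=1+\frac1{q-2}$. If $q=3$, then $s$ is any fixed number in $(1,2)$.*
- *(c) We have $k=1$, $w\ge0$ and $q<3$, and $s=2$.*

Case (a) is always available. We put $\nu=2s-2\in(0,2]$. Unless stated otherwise, $c>0$ denotes a constant depending only on $p$, $k$, $s$ and $T$.

Assumption A covers the following examples on a bounded open set $\Omega\subset\mathbb R^d$.

- The $p$-Laplace system has $H=L^2$, $V=W_0^{1,p}\cap L^2$ and $D=\nabla$.
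- The $p$-Stokes system has the corresponding solenoidal spaces, with $D$ the symmetric gradient.
- The flux $(\delta^2+|\nabla v|^2)^{(p-2)/2}\nabla v$ is obtained from $Gv=(\nabla v,\delta)$.
- The equation $u_t=\Delta u^{[m]}+f$ with homogeneous Dirichlet conditions has $p=m+1$, $H=H^{-1}$, $V=L^p\cap H^{-1}$ and $Gv=v$. Here $w\ge0$ holds, for instance, if $u_0\ge0$ and $f=0$; see [18].

We use two standard inequalities (see [4, 5]). For $y_1,y_2,y_3\in\mathbb R^k$ and $\varepsilon>0$,

$$c^{-1}|F(y_1)-F(y_2)|^2\le (S(y_1)-S(y_2))\cdot(y_1-y_2)\le c|F(y_1)-F(y_2)|^2, \tag{2.3}$$

$$|S(y_1)-S(y_2)|\,|y_1-y_3|\le\varepsilon|F(y_1)-F(y_2)|^2+c_\varepsilon|F(y_1)-F(y_3)|^2 . \tag{2.4}$$

For a function $g$ on a compact interval $J$, we write $g_J$ for its mean and $\Delta g$ for its increment. The average of its endpoint values is $\bar g$, and their affine interpolant is $\hat g$. The midpoint of $J$ is $t_J$. Finally,

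$$J_R(t)=[t-R/2,\,t+R/2],\qquad \delta_Rg(t)=\frac{g(t+R/2)-g(t-R/2)}R .$$

## 3. Estimates for functions of one variable

In this section $w$ is an arbitrary $H^1$-function, and $\xi=w^{[\alpha]}$, $\sigma=w^{[\beta]}$. Recall that $w'=0$ almost everywhere on $\{w=0\}$. Define

$$Q(w)=|w'|^2-(1-\alpha\beta)(|w|')^2 .$$

Then $\alpha\beta|w'|^2\le Q(w)\le|w'|^2$, and $Q(w)=\xi'\cdot\sigma'$ where $w\ne0$. For an interval $J$ of length $h$, put

$$E_0=\int_J|w'|^2dt,\qquad E_1=\int_J|w'-(w')_J|^2dt,\qquad E_2=\int_J|w'|^2\min\Big(1,\frac{h|w'|}{|w|}\Big)^2dt .$$

We call $E=E(w;J)=E_1+E_2$ the *excess*. Clearly $E\le2E_0$. For non-overlapping intervals $J_i\subseteq J$, the minimising property of the mean gives

$$\sum_iE(w;J_i)\le E(w;J). \tag{3.1}$$

**Lemma 3.1.** *For $w\in H^1(J)^k$,*

$$\frac{\alpha\beta}2E_1\le\int_JQ(w)\,dt-\frac{\Delta\xi\cdot\Delta\sigma}h+cE_2, \tag{3.2}$$

$$\Big|\frac1p\Delta|w|^2-\sigma_J\cdot\Delta\xi\Big|+\Big|\frac1p\Delta|w|^2-\bar\sigma\cdot\Delta\xi\Big|\le ch\,(E_0E)^{1/2}, \tag{3.3}$$

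$$\max_J\big(|w-\hat w|+|w-F(\hat\xi)|\big)+\big|w(t_J)-(\sigma_J)^{[1/\beta]}\big|\le c\,(hE)^{1/2}. \tag{3.4}$$

*Proof.* By scaling we may assume $h=1$ and $\max_J|w|=1$. Let $\ell=\int_J|w'|\,dt$. The set $\{|w'|<\ell/2\}$ contributes at most $\ell^2/4\le E_0/4$ to $E_0$. On its complement, $|w'|/|w|\ge\ell/2$. Hence

$$\min(1,\ell)^2E_0\le\tfrac{16}3E_2 . \tag{3.5}$$

Fix a small $\ell_0>0$ depending only on $p$. If $\ell\ge\ell_0$, then $\ell_0^2\le E_0\le cE_2$. All three assertions follow, since $|w|,|\xi|,|\sigma|\le1$.

Let $\ell<\ell_0$. Then $w$, $\xi$ and $\sigma$ stay in a ball of radius $c\ell\le1/2$ about a unit vector $y_0$. All the power maps are smooth on this ball. Let $P_\alpha$ and $P_\beta$ be the derivatives of $y^{[\alpha]}$ and $y^{[\beta]}$ at $y_0$. They are symmetric, they commute, and $P_\alpha P_\beta\ge\alpha\beta I$. By (3.5),

$$\int_J\big(|\xi'-P_\alpha w'|^2+|\sigma'-P_\beta w'|^2\big)dt\le c\ell^2E_0\le cE_2 . \tag{3.6}$$

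Therefore

$$\int_JQ(w)\,dt-\Delta\xi\cdot\Delta\sigma=\int_J(\xi'-(\xi')_J)\cdot(\sigma'-(\sigma')_J)\,dt\ge\alpha\beta E_1-c(E_1E_2)^{1/2}-cE_2,$$

which proves (3.2).

By (3.6), the functions $\xi'-(\xi')_J$ and $\sigma'-(\sigma')_J$ have $L^2(J)$-norm at most $cE^{1/2}$. Thus

$$|w-\hat w|+|\xi-\hat\xi|+|\sigma-\hat\sigma|\le cE^{1/2}\quad\text{on }J .$$

Since $(\hat\sigma)_J=\hat\sigma(t_J)=\bar\sigma$, the vectors $\sigma_J$, $\sigma(t_J)$ and $\bar\sigma$ differ by at most $cE^{1/2}$. This gives (3.4). Finally,

$$\frac1p\Delta|w|^2-\sigma_J\cdot\Delta\xi=\int_J(\sigma-\sigma_J)\cdot(\xi'-(\xi')_J)\,dt,$$

and $|\sigma-\sigma_J|+|\Delta\xi|\le cE_0^{1/2}$. This gives (3.3). $\square$

**Lemma 3.2.** *Let $0\le\zeta\in C^2(J)$. For $w\in H^1(J)^k$ and $t\in J$,*

$$\zeta(t)^2E(w;J)\le cE(\zeta w;J)+ch^2\|\zeta\|_{C^2}^2\int_J(|w|^2+|w'|^2).$$

*Proof.* For $E_1$, write $\zeta(t)w'=(\zeta w)'-\zeta'w+(\zeta(t)-\zeta)w'$ and apply Poincaré's inequality to $\zeta'w$.

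For $E_2$, we may replace $\zeta(t)$ by $\zeta$ under the integral at an admissible cost. Where $\zeta|w'|\ge2|\zeta'||w|$, we have $\zeta|w'|\le2|(\zeta w)'|$. There the integrand is at most $16$ times the integrand of $E_2$ for $\zeta w$. Elsewhere it is at most $\zeta^2h^2|w'|^4/|w|^2\le4h^2|\zeta'|^2|w'|^2$. $\square$

The next lemma counts level crossings.

**Lemma 3.3.** *Let $a<b$ and $R>0$. Let $v:\mathbb R\to\mathbb R$ be continuous, and absolutely continuous on every compact interval that it maps into $[a,b]$. Then the set of those $t$ for which both $a$ and $b$ lie strictly between $v(t-R/2)$ and $v(t+R/2)$ has measure at most*

$$\int_{\{a<v<b\}}\Big(\frac{R|v'|}{b-a}-1\Big)_+dt .$$

*Proof.* Call a bounded component $C$ of $\{a<v<b\}$ a crossing if $v$ takes the value $a$ at one endpoint and $b$ at the other. For each $t$ in question, $J_R(t)$ contains a crossing. A given crossing $C$ lies in $J_R(t)$ for a set of $t$ of measure $(R-|C|)_+$. Since $\int_C|v'|\,dt\ge b-a$, this measure is at most the integral over $C$ of the stated integrand. Summing over the crossings proves the lemma. $\square$

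If $w\in H^1(\mathbb R;L^2(\Omega)^k)$, then $w(\cdot,x)\in H^1(\mathbb R)^k$ for almost all $x$. We define

$$\mathcal E(w;J)=\int_\Omega E(w(\cdot,x);J)\,dx,\qquad \mathcal M(w;R)=\frac1R\int_{\mathbb R}\mathcal E(w;J_R(t))\,dt,$$

$$\mathcal G(w;R)=\int_\Omega\int_{\mathbb R}\big(Q(w)-\delta_R\xi\cdot\delta_R\sigma\big)\,dt\,dx .$$

The quantity $\mathcal G$ is the one that the evolution equation controls. The next proposition shows that it controls the excess in turn.

**Proposition 3.4.** *Let $w\in H^1(\mathbb R;L^2(\Omega)^k)$ and $s$ satisfy one of the cases in Assumption B. Let $h>0$ and $\Lambda\ge0$, and suppose that*

$$\mathcal G(w;R)\le\Lambda\min(1,R)^s\quad\text{for all }R\ge h .$$

*Then $\mathcal M(w;h)\le c\Lambda h^\nu$.*

*Proof.* In the first three steps we fix $x$ and write $\Gamma(R)=\int_{\mathbb R}(Q-\delta_R\xi\cdot\delta_R\sigma)\,dt$.

*Step 1: a lower bound for $\Gamma$ when $k=1$.* We have $\{\xi,\sigma\}=\{g_1(v),g_2(v)\}$ with the following choices, where $\gamma=1/(q-2)$:

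$$\begin{array}{llll}
\text{(a)}& v=w^{[2-2/q]},& g_1(a)=a,& g_2(a)=a^{[\nu]},\\
\text{(b)}& v=w^{2-4/q},& g_1(a)=a_+^\gamma,& g_2(a)=a_+^{1+\gamma},\\
\text{(c)}& v=w^{2/q},& g_1(a)=a_+,& g_2(a)=a_+^{q-1}.
\end{array}$$

On $\{v\ne0\}$ we have $Q=g_1'(v)g_2'(v)|v'|^2$, and we put $\lambda=|v'|/|v|$. Let

$$\kappa(a,b)=g_1'(a)g_2'(b)+g_1'(b)g_2'(a)\ge0 .$$

The product $R^2\delta_R\xi(t)\,\delta_R\sigma(t)$ is the integral of $\kappa$ over all pairs $a<b$ lying between $v(t-R/2)$ and $v(t+R/2)$.

Lemma 3.3 applies to almost all pairs with $\kappa\neq0$. Indeed, in case (a), $v$ is locally absolutely continuous because $2-2/q>1$. In cases (b) and (c), this holds on $\{v>0\}$, and $\kappa(a,b)=0$ for $a<0$. Tonelli's theorem now gives

$$R^2\int\delta_R\xi\,\delta_R\sigma\,dt\le\int\int_0^{R|v'|}\frac{R|v'|-r}r\int_{v-r}^{v}\kappa(a,a+r)\,da\,dr\,dt .$$

The set $\{v=0\}$ does not contribute. For $v\ne0$, homogeneity and symmetry yield

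$$\frac1r\int_{v-r}^v\kappa(a,a+r)\,da=2g_1'(v)g_2'(v)\,\mu(r/|v|).$$

Direct integration at $v=1$ shows that

$$\begin{array}{ll}
\text{(a)}& 2\nu r\,\mu(r)=(1+r)^\nu-(1-r)^{[\nu]},\\
\text{(b)}& 2\gamma r\,\mu(r)=(1+r)^\gamma-(1-r)_+^\gamma,\\
\text{(c)}& 2(q-1)r\,\mu(r)=(1+r)^{q-1}-(1-r)_+^{q-1}-(r^{q-1}-1)_+ .
\end{array}$$

For (b), note that $\kappa(a,a+r)=(1+\gamma)\frac{d}{da}\big(a(a+r)\big)^\gamma$ when $a>0$. In each case $\mu$ is bounded and tends to zero at infinity. We conclude that $|\Gamma(R)|\le c\int Q\,dt$ and

$$\Gamma(R)\ge2\int_{\mathbb R}Q\int_0^1(1-y)\big(1-\mu(yR\lambda)\big)\,dy\,dt . \tag{3.7}$$

*Step 2: the sign of $1-\mu$.* Let $Z(h)=\int Q\min(1,h\lambda)^2dt$. We claim that

$$Z(h)\le c\,\Gamma(h)\ \text{ in case (c)},\qquad Z(h)\le ch^\nu\int_h^\infty\Gamma(R)\frac{dR}{R^{1+\nu}}\ \text{ in cases (a) and (b)}. \tag{3.8}$$

Consider case (c). For $r\le1$, $\mu(r)$ is the mean over $[1-r,1+r]$ of the uniformly concave function $a^{q-2}$. Hence $1-\mu(r)\ge cr^2$. For $r\ge1$, $\mu$ is decreasing, because $1+(1+r)^{q-1}-r^{q-1}$ is concave on $[0,\infty)$ and positive at zero. Thus $1-\mu(r)\ge c\min(1,r)^2$, and (3.7) gives the claim.

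In cases (a) and (b), put

$$M(z)=\int_z^\infty(1-\mu(r))\,r^{-1-\nu}dr .$$

By (3.7),

$$h^\nu\int_h^\infty\Gamma(R)\frac{dR}{R^{1+\nu}}\ge2\int_{\mathbb R}Q\int_0^1(1-y)(yh\lambda)^\nu M(yh\lambda)\,dy\,dt .$$

It therefore suffices to prove

$$z^\nu M(z)\ge c\min(1,z)^2\qquad(z>0). \tag{3.9}$$

In case (b) with $q=3$, this is immediate from $1-\mu(r)=\frac12(1-1/r)_+$ and $\nu<2$.

In the remaining cases, let $e=\nu$ in (a) and $e=\gamma$ in (b), so that $0<e<1$. For $r\le1$, $\mu(r)$ is the mean over $[1-r,1+r]$ of the uniformly convex function $a^{e-1}$. Hence $\mu(r)-1$ lies between two positive multiples of $r^2$. On $[1,\infty)$, the function $r(\mu(r)-1)$ is concave, is positive at $1$, and tends to $-\infty$. So $1-\mu$ changes sign exactly once, from negative to positive.

The exponent $s$ has been chosen so that $M(0)=0$. To see this, substitute $r=1/y$. In case (a),

$$-2\nu M(1/Y)=\int_0^Y\big((y+1)^\nu-(y-1)^{[\nu]}-2\nu y^{\nu-1}\big)dy=\int_{Y-1}^{Y+1}y^\nu dy-2Y^\nu .$$

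In case (b), where $\nu=2\gamma$,

$$\begin{aligned}-2\gamma M(1/Y)&=\int_0^Y\big((y^2+y)^\gamma-(y^2-y)_+^\gamma-2\gamma y^{2\gamma-1}\big)dy\\&=\int_{Y-1/2}^{Y+1/2}\big(y^2-\tfrac14\big)^\gamma dy-Y^{2\gamma}.\end{aligned}$$

Both expressions are $O(Y^{\nu-2})$ as $Y\to\infty$, so $M(0)=0$.

It follows that $M$ first increases from zero, with $M(z)\ge cz^{2-\nu}$ for $z\le1$. It then decreases to zero, with $z^\nu M(z)\to1/\nu$. This proves (3.9), and hence (3.8).

*Step 3: vector-valued functions.* In case (a), Steps 1 and 2 used only that $v$ is locally absolutely continuous and that $\int Q\,dt<\infty$. For $k>1$ we average over directions, following the classical device of Marcinkiewicz and Zygmund.

Let $v=w^{[2-2/q]}$ and $\lambda=|v'|/|v|$. By rotational invariance, there is $c_0>0$ such that

$$\int_{\mathbb S^{k-1}}(y\cdot\omega)^{[\nu]}\,\omega\,d\omega=c_0\,y^{[\nu]}\qquad(y\in\mathbb R^k).$$

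Let $Q_\omega$, $\Gamma_\omega$ and $Z_\omega$ be the quantities belonging to the scalar function $v\cdot\omega$. The last identity and its derivative give

$$\int Q_\omega\,d\omega=c_0Q,\qquad\int\Gamma_\omega(R)\,d\omega=c_0\Gamma(R).$$

In particular, $Q_\omega$ is integrable for almost all $\omega$. Moreover, $|v\cdot\omega|\le|v|$ and $\nu<1$, and $|v'\cdot\omega|\ge|v'|/2$ on a fixed proportion of the sphere. Hence $\int Z_\omega(h)\,d\omega\ge cZ(h)$. Integrating the scalar inequality over $\omega$ proves (3.8) for all $k$.

*Step 4: conclusion.* The quotients $\lambda$ and $|w'|/|w|$ are comparable. Integrating (3.2) over all translates $J_h(t)$ and over $\Omega$ therefore gives

$$\mathcal M(w;h)\le\frac2{\alpha\beta}\,\mathcal G(w;h)+c\int_\Omega Z(h)\,dx .$$

Now integrate (3.8) over $\Omega$ and insert the hypothesis. We have $\min(1,h)^s\le h^\nu$. In cases (a) and (b), we also have $0<\nu<s$, so that $\int_0^\infty\min(1,R)^sR^{-1-\nu}dR<\infty$. The assertion follows. $\square$

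## 4. Regularity in time

From now on, $w=F(Gu)$ again belongs to the solution of (1.1).

**Theorem 4.1.** *Let Assumptions A and B hold, and let $0<h\le\rho\le T/4$. Then $w\in H^1(\rho,4\rho;L^2(\Omega)^k)$. For every family of non-overlapping intervals $J_i\subseteq[\rho,4\rho]$ of length at most $h$,*

$$\int_\rho^{4\rho}\|w'\|^2dt\le\frac{cK}\rho,\qquad \sum_i\mathcal E(w;J_i)\le\frac{cK}\rho\Big(\frac h\rho\Big)^{2s-2}. \tag{4.1}$$

*Moreover,*

$$\int_{\rho+h}^{4\rho-h}\|w(t+h)-2w(t)+w(t-h)\|^2dt\le cK\rho\Big(\frac h\rho\Big)^{2s}. \tag{4.2}$$

*Thus, on compact subintervals of $(0,T)$, $w$ is of class $B^s_{2,\infty}$ with values in $L^2(\Omega)^k$. In case (c) it is of class $H^2$.*

*Proof.* Replace $u(t)$ by $u(\rho t)$, $f(t)$ by $\rho f(\rho t)$, and the inner product of $H$ by $\rho^{-1}(\cdot,\cdot)$. The equation keeps its form. By (2.2), the rescaled functions satisfy

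$$\mathcal K:=\int_0^5\big(\|w\|^2+|u'|_H^2+|f'|_H^2+|f''|_H^2\big)dt\le cK .$$

It therefore suffices to prove the estimates for $\rho=1$, with $\mathcal K$ in place of $K$ and with constants independent of $H$.

*Step 1: the first-order estimate.* Put $d_R=\int_\Omega\delta_R\xi\cdot\delta_R\sigma\,dx$. Let $\chi\in C_c^1(0,5)$ and let $R$ be small. Apply $\delta_R$ to the equation and test with $\chi\,\delta_Ru$. This gives

$$\int\chi\,d_R\,dt=\int\Big(\frac12\chi'|\delta_Ru|_H^2+\chi\,(\delta_Rf,\delta_Ru)\Big)dt . \tag{4.3}$$

By (2.3), $w$ is of class $H^1$ on $(1/4,19/4)$, and

$$\int_{1/4}^{19/4}\|w'\|^2dt\le c\mathcal K .$$

As $R\to0$, the product $\delta_R\xi\cdot\delta_R\sigma$ converges to $Q(w)$ almost everywhere. It is dominated by $c|\delta_Rw|^2$, which converges in $L^1$ locally in time. Hence, with $d_0=\int_\Omega Q(w)\,dx$,

$$\int\chi\,d_0\,dt=\int\Big(\frac12\chi'|u'|_H^2+\chi\,(f',u')\Big)dt . \tag{4.4}$$

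*Step 2: comparison of (4.3) and (4.4).* Choose a smooth $\varphi$ with $0\le\varphi\le1$, with support in $[1/2,9/2]$, and with $\varphi=1$ on $[1,4]$. Put $\zeta=\varphi^{4q}$ and $\chi=\zeta^2$. Then $\zeta$, $\zeta^\alpha$ and $\zeta^\beta$ are of class $C^4$, and $\chi+|\chi'|\le c\zeta$.

Let $R\le1/8$. For $t\in[3/8,37/8]$ and $J=J_R(t)$, define

$$\mathcal K_R(t)=\big(\|w\|^2+\|w'\|^2+|f'|_H^2\big)_J,\qquad \mathcal E_R(t)=R^{-1}\mathcal E(w;J).$$

Then $\mathcal E_R\le2\mathcal K_R$ and $\int\mathcal K_R\,dt\le c\mathcal K$. All error terms will be bounded by

$$\Theta(R)=R\int\zeta\,(\mathcal K_R\mathcal E_R)^{1/2}dt+R^2\mathcal K .$$

Test the equation on $J$ with $u'-(u')_J$. By (2.1),

$$\int_J|u'-(u')_J|_H^2=\int_J\big(f-f_J,\,u'-(u')_J\big)-\int_\Omega\Big(\frac1p\Delta|w|^2-\sigma_J\cdot\Delta\xi\Big)dx .$$

Young's inequality, Poincaré's inequality and (3.3) yield

$$\big(|u'-(u')_J|_H^2\big)_J\le cR^2\mathcal K_R+cR\,(\mathcal K_R\mathcal E_R)^{1/2}. \tag{4.5}$$

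In (4.4), we may replace $|u'|_H^2$ and $(f',u')$ by their means over $J_R(t)$ at a cost $O(R^2\mathcal K)$. To see this, move the symmetric averaging onto $\chi'$ and $\chi$. Since $\delta_Ru=(u')_J$ and $\delta_Rf=(f')_J$, subtracting (4.3) leaves

$$\int\Big(\frac12\chi'\big(|u'-(u')_J|_H^2\big)_J+\chi\,\big((f'-(f')_J,\,u'-(u')_J)\big)_J\Big)dt+O(R^2\mathcal K).$$

By (4.5) and Poincaré's inequality for $f'$, we conclude that

$$\Big|\int\chi\,(d_0-d_R)\,dt\Big|\le c\,\Theta(R). \tag{4.6}$$

*Step 3: localisation.* Let $\tilde w=\zeta w$, extended by zero to $\mathbb R$. It is nonnegative if $w$ is. Its powers are $\tilde\xi=\eta_1\xi$ and $\tilde\sigma=\eta_2\sigma$, where $\eta_1=\zeta^\alpha$ and $\eta_2=\zeta^\beta$. We have

$$Q(\tilde w)=\chi Q(w)+\alpha\beta\,\zeta\zeta'(|w|^2)'+\alpha\beta(\zeta')^2|w|^2 . \tag{4.7}$$

Write $\delta=\delta_R$, and let bars refer to $J_R(t)$. The discrete product rule gives

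$$\delta\tilde\xi\cdot\delta\tilde\sigma=\bar\eta_1\bar\eta_2\;\delta\xi\cdot\delta\sigma+\bar\eta_1\delta\eta_2\;\bar\sigma\cdot\delta\xi+\bar\eta_2\delta\eta_1\;\bar\xi\cdot\delta\sigma+\delta\eta_1\delta\eta_2\;\bar\xi\cdot\bar\sigma .$$

The four coefficients differ by $O(R^2)$ from $\chi$, $\beta\zeta\zeta'$, $\alpha\zeta\zeta'$ and $\alpha\beta(\zeta')^2$, respectively. The scalar products satisfy the identities

$$\bar\sigma\cdot\delta\xi+\bar\xi\cdot\delta\sigma=\delta|w|^2,\qquad \bar\xi\cdot\bar\sigma=\overline{|w|^2}-\frac{R^2}4\,\delta\xi\cdot\delta\sigma .$$

By (3.3), they also satisfy

$$\int_\Omega\Big|\bar\sigma\cdot\delta\xi-\frac1p\,\delta|w|^2\Big|dx\le cR\,(\mathcal K_R\mathcal E_R)^{1/2}.$$

In particular, all four scalar products have $L^1$-norm at most $c\mathcal K$ on the relevant time interval. Since $\beta/p+\alpha/p^*=\alpha\beta$, we obtain

$$\iint\delta\tilde\xi\cdot\delta\tilde\sigma\,dx\,dt=\int\Big(\chi d_R+\alpha\beta\,\zeta\zeta'\,\delta\|w\|^2+\alpha\beta(\zeta')^2\,\overline{\|w\|^2}\Big)dt+O(\Theta(R)).$$

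In the last two terms, move $\delta$ and the bar onto the coefficients. This shows that these terms differ by $O(R^2\mathcal K)$ from the integrals of the corresponding terms in (4.7). Together with (4.6), we get

$$|\mathcal G(\tilde w;R)|\le c\,\Theta(R)\qquad(R\le1/8).$$

*Step 4: absorption.* By Lemma 3.2, $\int\zeta^2\mathcal E_R\,dt\le c\mathcal M(\tilde w;R)+cR^2\mathcal K$. The Cauchy–Schwarz inequality then gives

$$\mathcal G(\tilde w;R)\le cR\,\big(\mathcal K\,\mathcal M(\tilde w;R)\big)^{1/2}+cR^2\mathcal K\qquad(R\le1/8).$$

For all $R>0$, Step 1 gives $\mathcal G(\tilde w;R)\le c\mathcal K$ and $\mathcal M(\tilde w;R)\le c\mathcal K$. Thus, for fixed $h_0>0$, the number

$$X=\sup_{R\ge h_0}R^{-\nu}\mathcal M(\tilde w;R)$$

is finite. Since $1+\nu/2=s\le2$,

$$\mathcal G(\tilde w;R)\le c\big((\mathcal KX)^{1/2}+\mathcal K\big)\min(1,R)^s\qquad(R\ge h_0).$$

Proposition 3.4, applied for every $h\ge h_0$, gives $X\le c(\mathcal KX)^{1/2}+c\mathcal K$. Hence $X\le c\mathcal K$, uniformly in $h_0$, and so

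$$\mathcal M(\tilde w;h)\le c\mathcal Kh^\nu\qquad(h>0).$$

An interval $J_i$ of length at most $h$ lies in $J_{2h}(t)$ for a set of $t$ of measure at least $h$. Since $\tilde w=w$ on $[1,4]$, (3.1) gives $\sum_i\mathcal E(w;J_i)\le2\mathcal M(\tilde w;2h)$. This proves (4.1). By (3.4), the integrand in (4.2) is at most $ch\,\mathcal E(w;J_{2h}(t))$, which proves (4.2). $\square$

## 5. Time discrete problem and a priori error estimates

Let $u^0\in V$. In each step of (1.3), $u^{n-1+\vartheta}$ is the minimiser of a strictly convex, coercive and continuous functional on $V$. The scheme therefore has a unique solution on every grid; compare [6, Theorem 3.1].

Put $t_{n-1+\vartheta}=t_{n-1}+\vartheta\tau_n$ and $w^n=F(Gu^{n-1+\vartheta})$. We measure the error by

$$\mathrm{err}^2=\max_{1\le n\le N}|u(t_n)-u^n|_H^2+\sum_{n=1}^N\tau_n\|w(t_{n-1+\vartheta})-w^n\|^2,$$

and the grid by the weighted mesh size

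$$\tau=\max_{1\le n\le N}\tau_n\,t_n^{-4/5}.$$

**Theorem 5.1.** *Let Assumptions A and B hold. For every grid, every $\vartheta\in[1/2,1]$ and every $u^0\in V$,*

$$\mathrm{err}\le c\,|u(t_0)-u^0|_H+cK^{1/2}\Big(\tau^s+\big(\vartheta-\tfrac12\big)\tau\Big),$$

*where $c$ depends only on $p$, $k$, $s$ and $T$. In particular, for $\vartheta=1/2$ and $u^0=u(t_0)$:*

- *(i) On the grid $t_n=T(n/N)^5$, we have $\mathrm{err}\le cK^{1/2}N^{-s}$.*
- *(ii) On every grid with $t_0>0$, we have $\mathrm{err}\le cK^{1/2}t_0^{-4s/5}(\max_n\tau_n)^s$.*

*Proof.* Let $e^n=u(t_n)-u^n$. Integrate (1.1) over $I_n$, subtract $\tau_n$ times (1.3), and test with $\vartheta e^n+(1-\vartheta)e^{n-1}$. Since $\vartheta\ge1/2$,

$$\frac12\big(|e^n|_H^2-|e^{n-1}|_H^2\big)+\tau_n\int_\Omega(S(y_1)-S(y_2))\cdot(y_3-y_2)\,dx\le0,$$

where

$$S(y_1)=\sigma_{I_n},\qquad y_2=Gu^{n-1+\vartheta},\qquad y_3=\vartheta\xi(t_n)+(1-\vartheta)\xi(t_{n-1}).$$

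Split $y_3-y_2=(y_1-y_2)+(y_3-y_1)$. By (2.3) and (2.4), the integrand is at least

$$c^{-1}|F(y_1)-w^n|^2-c|F(y_1)-F(y_3)|^2 .$$

Summation over $n$ and the triangle inequality give

$$\mathrm{err}^2\le c|e^0|_H^2+c\sum_{n=1}^N\tau_nC_n, \tag{5.1}$$

where

$$C_n=\|F(y_1)-F(y_3)\|^2+\|F(y_1)-w(t_{n-1+\vartheta})\|^2 .$$

We use two bounds for $C_n$. First, Jensen's inequality and (2.2) give $C_n\le cK$.

Second, suppose that $t_{n-1}>0$. We have $F(y_1)=(\sigma_{I_n})^{[1/\beta]}$ and $y_3=\hat\xi(t_{n-1+\vartheta})$. Also $\hat w(t_{n-1+\vartheta})-\hat w(t_{n-1/2})=(\vartheta-\frac12)\Delta w$. Hence (3.4) gives

$$C_n\le c\tau_n\Big(\mathcal E(w;I_n)+\big(\vartheta-\tfrac12\big)^2\int_{I_n}\|w'\|^2dt\Big). \tag{5.2}$$

For $\rho=2^{-j}T/4$ with $j\ge0$, consider the indices $n$ with $t_n\in(2\rho,4\rho]$. They satisfy $\tau_n\le h:=\tau(4\rho)^{4/5}$. If $h\le\rho$, the corresponding intervals lie in $[\rho,4\rho]$. Then (5.2) and (4.1) yield

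$$\sum_{t_n\in(2\rho,4\rho]}\tau_nC_n\le cK\rho\Big(\Big(\frac h\rho\Big)^{2s}+\big(\vartheta-\tfrac12\big)^2\Big(\frac h\rho\Big)^2\Big).$$

If $h>\rho$, the same inequality follows from $C_n\le cK$, because the intervals have total length at most $4\rho$. The right-hand side is at most

$$cK\Big(\tau^{2s}\rho^{1-2s/5}+\big(\vartheta-\tfrac12\big)^2\tau^2\rho^{3/5}\Big).$$

Since $s\le2$, this is summable over $j$. The main estimate now follows from (5.1).

In (i) we have $\tau\le5T^{1/5}/N$, and in (ii) we have $\tau\le t_0^{-4/5}\max_n\tau_n$. $\square$

**Remark 5.2.** The weight in $\tau$ serves only to resolve the initial layer. Suppose that $Au_0=f(0)$ and $f'(0)=0$. Then $u$ and $f$ can be continued as constants to $[-1,0]$, and (ii) applies after a shift in time. For such data, the Crank–Nicolson error is $O((\max_n\tau_n)^s)$ on arbitrary grids starting at $t_0=0$.

**Remark 5.3.** Assumption A is inherited by every finite-dimensional subspace of $V$. In case (a), Theorem 5.1 therefore also bounds the time discretisation error of every conforming Galerkin approximation, with a constant $c$ independent of the subspace.

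There is also an estimate that is continuous in time. Let $W$ be the piecewise linear function that interpolates the points $(t_{n-1/2},w^n)$.

**Corollary 5.4.** *Let Assumptions A and B hold, and let $\vartheta=1/2$ and $u^0=u(t_0)$. If $1/r\le\tau_{n+1}/\tau_n\le r$ for all $n$, then*

$$\int_{t_{1/2}}^{t_{N-1/2}}\|w-W\|^2dt\le c\,rK\tau^{2s}.$$

*Proof.* Let $\hat w$ be the piecewise linear interpolant of $w$ at the same nodes. The squared $L^2$-norm of $W-\hat w$ is at most $cr\,\mathrm{err}^2$.

On $J=[t_{n-1/2},t_{n+1/2}]$, (2.2) and (3.4) give $\|w-\hat w\|^2\le c\min(K,|J|\,\mathcal E(w;J))$. The grid of midpoints has weighted mesh size at most $2\tau$. The dyadic summation in the preceding proof therefore applies. $\square$

The grid in Theorem 5.1(i) satisfies the ratio condition with $r=31$.

## 6. Optimality of the order

Throughout this section, $T=2$. We construct four solutions on the time interval $(0,4)$, all satisfying Assumption A with $k=1$ and $\xi_0=0$.

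**Example 1** (case (a), $p>2$). Consider the $p$-Laplace equation on $\Omega=(-8,8)$. Let $\phi$ be the increasing solution on $\mathbb R$ of

$$\phi'=1+\phi^{[p^*-1]},\qquad\phi(0)=0,$$

and let $U'=\phi^{[p^*-1]}$. The function $U$ is smooth away from zero, and $U(t-x)$ solves the equation with right-hand side $-1$.

Let $\chi$ be smooth, even and nonincreasing in $|x|$, with $\chi=1$ on $[-6,6]$ and $\chi=0$ outside $(-7,7)$. Put

$$u(t,x)=\chi(x)\big(U(t-x)-C\big)+(1-\chi(x))(x^2-64).$$

For large $C$, the derivative $u_x$ is nonzero and has the sign of $x$ when $6\le|x|\le8$. Hence $u$ solves the homogeneous Dirichlet problem with a smooth right-hand side. For $|x|\le6$ we have $w=-\phi(t-x)^{[p^*/2]}$.

**Example 2** (case (a), $p<2$). Let $V=H=L^2(0,3)$, let $D$ be the embedding into $L^p(0,3)$, and let $f=1$. Take $u=U(t-x)$, where $U'=1-U^{[p-1]}$ and $U(0)=0$.

**Example 3** (case (b), $p=m+1>3$). Consider the porous medium equation on $\Omega=(-2,5)$. Put

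$$u(t,x)=\chi(x)U(t-x),\qquad U(y)=\Big(\frac{m-1}m\,y_+\Big)^{1/(m-1)} .$$

Here $\chi\ge0$ vanishes near $-2$ and equals $1$ on $[-1,5]$, and both $\chi$ and $\chi^m$ are smooth. Since $(U^m)'=U$, the right-hand side is smooth and vanishes for $x\ge-1$.

**Example 4** (case (b), $p<3/2$). In the setting of Example 2, take $f=0$ and

$$u=\big((2-p)(x-t)_+\big)^{1/(2-p)}.$$

In each example, $w(t,x)=\omega(t-x)$ for $x\in(0,3)$, with a continuous function $\omega$ such that

$$h^{1/2-s}\,\omega(hy)\to\omega_0(y)\quad\text{locally uniformly as }h\to0. \tag{6.1}$$

In Examples 1 and 2, $\omega_0$ is a nonzero multiple of $y^{[s-1/2]}$, where $s-1/2<1$. In Examples 3 and 4, it is a nonzero multiple of $(\pm y)_+^{s-1/2}$. In no case is $\omega_0$ a polynomial near zero.

**Theorem 6.1.** *Consider any of Examples 1–4, and let $d\in\mathbb N$. There is $c_1>0$ such that the following holds for every $N$ and every partition of $[1,3/2]$ into $N$ intervals. If $P$ is, on each interval, a polynomial in $t$ of degree at most $d$ with coefficients in $L^2(\Omega)$, then*

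$$\int_1^{3/2}\|w-P\|^2dt\ge c_1N^{-2s}.$$

*Proof.* The polynomials in $t$ of degree at most $d$ with coefficients in $L^2(0,1)$ form a closed subspace of $L^2((0,1)^2)$. The function $\omega_0(t-x)$ has positive distance from this subspace. By (6.1) and scaling, there are $h_0,c_2>0$ such that

$$\int_J\int_J|w-P|^2dx\,dt\ge c_2|J|^{2s+1}$$

whenever $J\subseteq[1,3/2]$, $|J|\le h_0$, and $P$ is such a polynomial on $J$.

Adding a fixed number of nodes makes all intervals shorter than $h_0$. Summing over the intervals and applying Jensen's inequality proves the assertion. $\square$

Thus the order in Corollary 5.4 cannot be improved in case (a), or in case (b) with $q>3$. This remains true for adaptive grids, and for every other method that approximates $w$ by piecewise polynomials of fixed degree in time.

For the porous medium equation, the discrete estimate of Theorem 5.1 is sharp as well.

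**Theorem 6.2.** *Let $m>2$, and let $u$ be the solution in Example 3. Apply the Crank–Nicolson scheme on the grid $t_n=1+n/N$, $N\ge2$, with $u^0=u(1)$. Then there are $c_1,c_2>0$, independent of $N$, such that*

$$c_1N^{-m/(m-1)}\le\mathrm{err}\le c_2N^{-m/(m-1)}.$$

*Proof.* The upper bound is Theorem 5.1(ii). For the lower bound, let $h=1/N$ and $1\le n\le N-1$. Define

$$Y_\pm(z)=h^{-1/(m-1)}\,u^{n\pm1/2}(t_n-hz),\qquad z\in(-1,1).$$

Adding two consecutive steps of the scheme shows that

$$Y_+-Y_-=\tfrac12\big(Y_+^{[m]}+Y_-^{[m]}\big)''\quad\text{in }\mathcal D'(-1,1). \tag{6.2}$$

The same rescaling turns $u(t_{n\pm1/2})$ into $U(z\pm\frac12)$. This pair does not satisfy (6.2), since that would require $U=U'/2$ on $(0,1)$.

Equation (6.2) is preserved under convergence of $F(Y_\pm)$ in $L^2(-1,1)$. Hence there is $c_3>0$, depending only on $m$, such that every solution of (6.2) satisfies

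$$\sum_\pm\int_{-1}^1\big|F(Y_\pm(z))-F(U(z\pm\tfrac12))\big|^2dz\ge c_3 .$$

Undoing the scaling gives

$$\|w(t_{n-1/2})-w^n\|^2+\|w(t_{n+1/2})-w^{n+1}\|^2\ge c_3h^{2m/(m-1)} .$$

Multiplying by $h$ and summing over $n$ completes the proof. $\square$
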